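# APFB: Annealed Partition Function Bounds and the Complexity of Quadratic Majorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many iterations quadratic bound majorization needs to fit a log-linear model. Let $B$ be the range of the scores assigned by a good parameter vector. Known guarantees for accuracy $\varepsilon$ scale at best as $B^2/\varepsilon$. We prove that, for any fixed number of labels, the complexity is $\Theta(B\log B/\varepsilon)$. The upper bound comes from a new surrogate, the Annealed Partition Function Bound (APFB), whose curvature is the feature covariance averaged over inverse temperatures. It holds for batch and stochastic updates, needs no strong convexity, and does not depend on the dimension. The lower bound holds for every choice of quadratic majorizers, and for two labels the leading constants match. We also show that the bound of Jebara and Choromanska can need $B^{3/2-o(1)}$ iterations with four labels. A variant of APFB handles exponentially many labels.

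## 1 Introduction

Fitting a log-linear model requires minimizing a sum of log-partition functions. Bound majorization replaces each of them by a quadratic that lies above it and touches it at the current iterate. Each step solves one linear system, decreases the objective, and needs no tuning. Much work has gone into making these quadratics tighter, in the expectation that tighter bounds converge faster.

Böhning and Lindsay [5, 6] use a constant curvature. For two labels, Jaakkola and Jordan [12] let the curvature decrease as the model becomes confident. Their bound is the tightest quadratic for one observation [3, 9]. It coincides with Pólya-Gamma EM [21] and has a better local rate than the constant bound [10]. Bounds for more labels were given by Browne and McNicholas [7] and by Jebara and Choromanska [13]. Stochastic versions of the latter were studied by Aravkin et al. [4] and by Wang and Choromanska [25], who also ask how fast the batch method really is. The available global guarantees are linear rates that deteriorate as the regularization vanishes [4, 13], and $O(1/t)$ rates that are quadratic in the size of the solution [16]. To our knowledge, none shows that adaptive curvature improves this quadratic dependence.

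We show that it can, and by exactly how much. APFB reduces the dependence on $B$ from $B^2$ to $B\log B$, and no quadratic majorizer does better. The property behind this rate is that the curvature is itself the Hessian of a convex function. Tightness does not guarantee it: the bound of [13] is optimal for two labels, yet polynomially slower than APFB on some data sets with four.

Our potential is the Bregman divergence used for Hessian gradient flows in continuous time [2]. Related entropy-like potentials appear in mirror descent [11] and in damped reweighted least squares [23]. The new step is to control full, undamped updates by charging their discretization error to the decrease of the objective.

## 2 Method

Observation $i\in\{1,\dots,T\}$ has features $f_i(y)\in\mathbb R^d$ for the labels $y\in\{1,\dots,n\}$, and an observed label $y_i$. Put

$$A_i(\theta)=\log\sum_{y=1}^n e^{\theta^\top f_i(y)},\qquad \ell_i(\theta)=A_i(\theta)-\theta^\top f_i(y_i),\qquad L(\theta)=\frac1T\sum_{i=1}^T\ell_i(\theta)+\frac\lambda2\|\theta\|^2,$$

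where $\lambda\ge0$. Then $L\ge0$ and $L(0)=\log n$. The *score range* of $v\in\mathbb R^d$ is

$$B(v)=\max_{i,y,y'}v^\top\big(f_i(y)-f_i(y')\big).$$

It is invariant under linear reparametrization and is at most $2\|v\|\max_{i,y}\|f_i(y)\|$.

We drop the index $i$ when discussing one observation. For a differentiable $R$, let $D_R(\theta',\theta)=R(\theta')-R(\theta)-\nabla R(\theta)^\top(\theta'-\theta)$. A matrix function $\Sigma$ is a *bound* if

$$D_A(\theta+\delta,\theta)\le\tfrac12\delta^\top\Sigma(\theta)\delta\qquad\text{for all }\theta,\delta.\tag{2.1}$$

Let $\sigma(u)=1/(1+e^{-u})$ and $w(u)=\tanh(u/2)/(2u)$, with $w(0)=1/4$. The function $w$ is even, decreases in $|u|$, and satisfies

$$\max\{|u|,2\}\le\frac1{2w(u)}\le|u|+2.\tag{2.2}$$

The matrix computed by Algorithm 1 of [25], which we call the *sequential bound*, is the following.

**Theorem 1** [13]. *Let $u_j(\theta)=\theta^\top f(j)-\log\sum_{y<j}e^{\theta^\top f(y)}$. Then $\Sigma^{\rm seq}=\sum_{j=2}^n w(u_j)\nabla u_j\nabla u_j^\top$ is a bound.*

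### 2.1 Annealed Partition Function Bound (APFB)

The Hessian $\nabla^2A(\beta\theta)$ is the feature covariance at inverse temperature $\beta$. We average it along the path from the uniform distribution to the current model, which is also the path used in annealed importance sampling [17].

**Theorem 2.** *The matrix*

$$\Sigma^{\rm ann}(\theta)=\frac n2\int_0^1\nabla^2A(\beta\theta)\,d\beta\tag{2.3}$$

*is a bound. For every $n\ge2$, the constant $n/2$ is the smallest that works for all feature maps. With $f_{yy'}=f(y)-f(y')$, the closed-form matrix*

$$\Sigma^{\rm pair}(\theta)=\sum_{y<y'}w(\theta^\top f_{yy'})\,f_{yy'}f_{yy'}^\top$$

*is also a bound.*

APFB does not depend on the order of the labels. At $\theta=0$ it equals Böhning's bound. For $n=2$, the identity $\int_0^1\sigma'(\beta u)\,d\beta=w(u)$ shows that $\Sigma^{\rm ann}$, $\Sigma^{\rm pair}$ and $\Sigma^{\rm seq}$ all equal the Jaakkola–Jordan bound.

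### 2.2 Batch and stochastic updates

The SPFB method of [25] multiplies the gradient of one observation by $(\Sigma_i+\lambda I)^{-1}$, computed from the same observation, and uses learning rate $\eta_0/t$. The two factors are correlated, and this can move the limit.

For example, take $d=1$, $\lambda>0$, and the three losses $\log(1+e^{-x\theta})$ with $x=1,1,-2$. The minimizer is $0$, but the expected step there is

$$\frac{\eta_0}{3t}\Big(\frac1{\lambda+1/4}-\frac1{\lambda+1}\Big)>0.$$

The expected direction is continuous in $\theta$ and has at most linear growth. Hence $\mathbb E(\theta^t)^2\to0$ would force $\mathbb E\theta^{t+1}-\mathbb E\theta^t\ge c/t$ for some $c>0$ and all large $t$, a contradiction. The conclusion of [25, Theorem 2] therefore fails on this data set.

We instead keep one surrogate per observation and refresh a random subset, as in incremental EM [18] and MISO [16].

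> **Algorithm 1: Maximum likelihood via stored bounds**
>
> **Input:** bounds $\Sigma_i$, mini-batch size $m$, parameter $\eta$.
>
> Set $\tilde\theta_i=0$ for all $i$. For $t=1,2,\dots$:
>
> 1. Let $\theta^t$ minimize
> $$Q^t(\theta)=\frac1T\sum_i\Big[\ell_i(\tilde\theta_i)+\nabla\ell_i(\tilde\theta_i)^\top(\theta-\tilde\theta_i)+\frac1{2\eta}(\theta-\tilde\theta_i)^\top\Sigma_i(\tilde\theta_i)(\theta-\tilde\theta_i)\Big]+\frac\lambda2\|\theta\|^2.$$
> 2. Draw $m$ distinct indices uniformly at random and set $\tilde\theta_i=\theta^t$ for these indices.

The *batch method* has $m=T$ and $\eta=1$, and is ordinary bound majorization. The *stochastic method* has any $m$ and $\eta=1/2$. After initialization, the cost of a stochastic iteration is independent of $T$, because only $m$ summands change. In both cases $Q^t\ge L\ge0$, so a minimizer exists even when $\lambda=0$.

**Theorem 3.** *Run either method with APFB. For every $v\in\mathbb R^d$ with $B(v)\le B$ and every $t\ge1$,*

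$$\mathbb E\,L(\theta^t)-L(v)\le\frac{T}{\eta\,m\,t}\,C,\qquad C=\frac{n-1}2B\log(1+B)+\frac n2(1+B)\log n.\tag{2.4}$$

*With $\Sigma^{\rm pair}$, the same holds with $C=\frac{n(n-1)}4B\log(1+B)+(1+B)\log n$.*

Here $mt/T$ is the number of passes over the data. The algorithm does not know $B$, and $L$ need not have a minimizer. For comparison, the standard analysis of Böhning's method gives $nB^2/(16t)$.

### 2.3 Bound for exponentially many labels

In structured prediction, a factor $n$ is prohibitive. We remove it by replacing the annealing path with the central path of a barrier. The kinship between these two paths was observed in [1].

Write $f(y)=P^\top\phi(y)+\text{const}$, where the marginal polytope $K=\operatorname{conv}\{\phi(y)\}$ has nonempty interior. Let $G$ be a $\nu$-self-concordant barrier for $K$, and let $R(\theta)=G^*(P\theta)$, where $G^*$ is the convex conjugate.

**Theorem 4.** *Let $c=4\nu+4$ and $\kappa=2c(c+2\log n)$. Then $\Sigma(\theta)=\kappa\int_0^1\nabla^2R(\beta\theta)\,d\beta$ is a bound. If every observation uses such a bound, then (2.4) holds with*

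$$C=\kappa B\log(1+B)+(4c^2+10B)\log n.$$

A barrier with $\nu\le d$ always exists [15]. The rate $B\log B/t$ thus holds for every log-linear model, up to a factor polynomial in $d$ and $\log n$. For a chain-structured conditional random field with $N$ positions and $k$ states, $K$ is described by local consistency constraints [24]. Its logarithmic barrier has $\nu\le Nk^2$, and evaluating $R$ is a convex program of polynomial size.

## 3 Worst-case comparisons

Call $(\theta^t)$ a *quadratic majorization sequence* if $\theta^0=0$ and each $\theta^{t+1}$ minimizes some quadratic $Q\ge L$ with $Q(\theta^t)=L(\theta^t)$. The quadratic may depend on the whole data set and on the past, and it need not split over observations.

**Theorem 5.** *Let $n\ge2$ and $B\ge1$, let $\gamma\in(0,\frac12]$ be rational, and let $0<\varepsilon\le\gamma^2/2$. Put $\Lambda=\log\frac{8n^2B}{\gamma\varepsilon}$. There is a data set with $d=1$ and $\lambda=0$, and a point $v$ with $B(v)=B$, such that every quadratic majorization sequence satisfies*

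$$L(\theta^t)-L(v)\ge(1-\gamma)^2\varepsilon\qquad\text{for all }t\le\frac{B}{2(1+3\gamma)\varepsilon}\log\frac{\gamma B}{4\Lambda}.$$

*If the curvature is a constant at least $\sup L''$, the inequality holds for all $t\le B(\gamma B-\Lambda-5)/(10\varepsilon)$. For a suitable $\lambda>0$, the point $v$ minimizes $L$ and both statements hold with gap $(1-\gamma)^3\varepsilon/2$.*

For fixed $n$, small $\varepsilon$, and large $B$ with $\log(1/\varepsilon)=B^{o(1)}$, Theorems 3 and 5 give the complexity $\Theta(B\log B/\varepsilon)$. Constant curvature needs $\Theta(B^2/\varepsilon)$ iterations. For $n=2$, let also $\varepsilon\to0$, and let $\gamma\to0$ slowly. The optimal worst-case number of iterations needed to reach $L(v)+\varepsilon$ is then

$$(1+o(1))\,\frac{B\log B}{2\varepsilon},$$

and the sequential bound attains it. With more labels, the sequential bound is no longer optimal.

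**Theorem 6.** *There is a sequence of data sets with $n=4$ and $\lambda=0$, and points $v$ with $B=B(v)\to\infty$ and $L(v)=\inf L+o(1)$, on which the batch method with $\Sigma^{\rm seq}$ satisfies*

$$L(\theta^t)-L(v)\ge0.04\qquad\text{for all }t\le B^{3/2-o(1)}.$$

On the same data, Theorem 3 shows that APFB is within $o(1)$ of $\inf L$ after $B\log^2B$ iterations. In the construction, some unimportant parameters drive two scores around a small loop. Because $\Sigma^{\rm seq}$ is not a Hessian, each loop pushes the important parameter backwards. The same geometric effect underlies swimming at low Reynolds number [22].

All proofs are in the Supplement.

## 4 Discussion

Wang and Choromanska [25] asked whether the batch method matches the super-linear rate of quasi-Newton methods. Theorem 5 limits its global speed. Locally, take $n=2$ in the regularized example of that theorem. Since $w(u)>\sigma'(u)$ for $u\ne0$, the iteration map has derivative in $(0,1)$ at the minimizer, so the local rate is only linear. The gain from adaptive curvature is global, and it is a factor of order $B/\log B$.

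Our optimality statements concern quadratic majorization. Momentum [19] and ball-oracle methods [8] leave this class and can have better worst-case rates. We do not claim that the dependence on $n$ or $\nu$ is optimal. Theorems 3 and 4 assume that the one-dimensional integrals are exact, an issue that does not arise for $\Sigma^{\rm pair}$. Theorem 6 uses a fixed label order and exponentially many repeated observations. The exact worst case of the sequential bound, and the effect of sorting its labels, remain open.

---

# Supplementary material

Symbols introduced within a section are local to it.

## A Proof for Theorem 2: annealed bound

We use the two-label case of Theorem 1.

**Lemma 1** [12, 14]. *If $\pi=\sigma(u)$, then $\log(1-\pi+\pi e^x)\le\pi x+\frac12w(u)x^2$ for all $x\in\mathbb R$.*

**Proof of Theorem 2.** Put $s_y=\theta^\top f(y)$ and $\xi_y=\delta^\top f(y)$. Both claimed inequalities are continuous in $(s,\xi)$ and symmetric in the labels, so assume $s_1>\dots>s_n$. Let $p^j_\beta(y)\propto e^{\beta s_y}$ on $\{1,\dots,j\}$, and define

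$$D_j=\log\mathbb E_{p_1^j}e^{\xi}-\mathbb E_{p_1^j}\xi\ge0,\qquad V_j=\int_0^1\operatorname{Var}_{p^j_\beta}(\xi)\,d\beta.$$

We must show $D_n\le nV_n/4$. Note that $D_1=V_1=0$.

*Step 1: adding one label.* This is the recursion of [13]. Fix $j\ge2$ and put $p=p_1^{j-1}$, $\bar\xi=\mathbb E_p\xi$, $u=u_j<0$ and $\pi=\sigma(u)=p_1^j(j)$. Then

$$\mathbb E_{p^j_1}e^\xi=(1-\pi)e^{\bar\xi+D_{j-1}}+\pi e^{\xi_j}\le e^{D_{j-1}}\big((1-\pi)e^{\bar\xi}+\pi e^{\xi_j}\big).$$

By Lemma 1,

$$D_j\le D_{j-1}+\tfrac12w(u)(\xi_j-\bar\xi)^2.\tag{A.1}$$

For $y<j$ we have $|u|\ge s_y-s_j>0$. Hence $w(u)(\xi_j-\bar\xi)^2\le\sum_{y<j}w(s_y-s_j)(\xi_j-\xi_y)^2$. Summing over $j$ proves that $\Sigma^{\rm pair}$ is a bound.

*Step 2: comparison with the annealed variance.* Define the bilinear form

$$N(\xi,\xi')=\int_0^1\Big[j\operatorname{Cov}_{p_\beta^j}(\xi,\xi')-(j-1)\operatorname{Cov}_{p_\beta^{j-1}}(\xi,\xi')\Big]d\beta.$$

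Since $p_\beta^j(j)\le1/j$, the law of total variance gives $\operatorname{Var}_{p^j_\beta}\ge\frac{j-1}j\operatorname{Var}_{p^{j-1}_\beta}$. So $N$ is positive semidefinite. Since $\operatorname{Cov}_{p_\beta}(\xi,s)=\frac d{d\beta}\mathbb E_{p_\beta}\xi$,

$$N(\xi,s)=j\big((1-\pi)\bar\xi+\pi\xi_j\big)-(j-1)\bar\xi-\xi_j=(1-j\pi)(\bar\xi-\xi_j).$$

In particular $N(s,s)=(1-j\pi)h>0$, where $h=\mathbb E_ps-s_j$. By Cauchy–Schwarz,

$$jV_j-(j-1)V_{j-1}=N(\xi,\xi)\ge\frac{1-j\pi}{h}(\xi_j-\bar\xi)^2.\tag{A.2}$$

Put $a=e^u$ and $b=1-(j-2)a$, so that $a<b\le1$ and $1-j\pi=(b-a)/(1+a)$. We have $p(y)\ge a$ for $y<j$, and $h=\sum_{y<j}p(y)\log(p(y)/a)$. This expression is convex in $p$. On the simplex $\{p\ge a,\ \sum p=1\}$ it is therefore largest at a vertex $(b,a,\dots,a)$, which gives $h\le b\log(b/a)$.

The function $\chi(x)=(1-x)/\log(1/x)=\int_0^1x^\beta d\beta$ is increasing. Thus

$$\frac{1-j\pi}h\ge\frac{\chi(a/b)}{1+a}\ge\frac{\chi(a)}{1+a}=2w(u).$$

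With (A.1) and (A.2), this gives $D_j-D_{j-1}\le\frac14\big(jV_j-(j-1)V_{j-1}\big)$. Summing over $j$ proves that $\Sigma^{\rm ann}$ is a bound.

*Step 3: sharpness.* Take $s=(0,\dots,0,-g)$ and $\xi=-2s$, and let $g\to\infty$. Then $D_n=g-O(1)$, while $V_n=4(\mathbb E_{p_1^n}s-\mathbb E_{p_0^n}s)\le4g/n$. So $D_n\le\kappa V_n/2$ forces $\kappa\ge n/2$. ∎

## B Proof for Theorem 3: convergence rate

Fix $v$ with $B(v)\le B$. Say that a bound $\Sigma$ has an *$(a,b)$-potential* if some function $\Phi$ satisfies $\Phi(0)=0$, $\Phi\ge-a$, and

$$\Phi(\theta+\delta)\le\Phi(\theta)+\delta^\top\Sigma(\theta)(\theta-v)+\tfrac b2\,\delta^\top\Sigma(\theta)\delta\qquad\text{for all }\theta,\delta.\tag{B.1}$$

**Lemma 2.** *If every $\Sigma_i$ has an $(a,b)$-potential with $b\ge0$, then (2.4) holds with $C=a+b\log n$.*

**Proof.** In iteration $t$, before the refresh, put $\delta_i=\theta^t-\tilde\theta_i$, $g_i=\nabla\ell_i(\tilde\theta_i)$ and $\Sigma_i=\Sigma_i(\tilde\theta_i)$. Define

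$$U_t=Q^t(\theta^t),\qquad E_t=\frac1T\sum_i\delta_i^\top\Sigma_i\delta_i,\qquad P_t=\frac1T\sum_i\Phi_i(\tilde\theta_i),\qquad q=\frac mT.$$

A refresh can only lower the surrogate at $\theta^t$. Hence $U_{t+1}\le Q^{t+1}(\theta^t)\le U_t$. Also $0\le L(\theta^t)\le U_t$ and $U_1\le\log n$.

We first claim that

$$\frac q2\sum_{t\ge1}\mathbb E\,E_t\le\log n.\tag{B.2}$$

For $\eta=1/2$, (2.1) shows that the $i$-th surrogate exceeds $\ell_i$ at $\theta^t$ by at least $\frac12\delta_i^\top\Sigma_i\delta_i$. So $\mathbb E[U_t-U_{t+1}]\ge\frac q2\mathbb E\,E_t$. For the batch method, set $\theta^0=0$ and $U_0=\log n$. Since $\theta^t$ minimizes the quadratic $Q^t$, we have $U_t+E_t/2\le Q^t(\theta^{t-1})=L(\theta^{t-1})\le U_{t-1}$. In both cases, summing gives (B.2).

Next, take the inner product of $\nabla Q^t(\theta^t)=0$ with $\theta^t-v$:

$$\frac1{\eta T}\sum_i\delta_i^\top\Sigma_i(\theta^t-v)=-\frac1T\sum_ig_i^\top(\theta^t-v)-\lambda(\theta^t)^\top(\theta^t-v).$$

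By convexity, $g_i^\top(\theta^t-v)\ge g_i^\top\delta_i+\ell_i(\tilde\theta_i)-\ell_i(v)$ and $(\theta^t)^\top(\theta^t-v)\ge\frac12\|\theta^t\|^2-\frac12\|v\|^2$. So the right side is at most $L(v)-U_t+E_t/(2\eta)$. Since $\tilde\theta_i-v=\theta^t-v-\delta_i$,

$$\frac1T\sum_i\delta_i^\top\Sigma_i(\tilde\theta_i-v)\le-\eta\big(U_t-L(v)\big)-\tfrac12E_t.$$

Each $\tilde\theta_i$ moves by $\delta_i$ with probability $q$. Hence (B.1) gives

$$\mathbb E[P_{t+1}-P_t]\le-q\eta\,\mathbb E[U_t-L(v)]+\tfrac{qb}2\,\mathbb E\,E_t.$$

Sum over the first $t$ iterations, and use $P_1=0$, $P_{t+1}\ge-a$, (B.2) and the monotonicity of $U$. The result is $q\eta t\,\mathbb E[U_t-L(v)]\le a+b\log n$. ∎

**Lemma 3.** *Let $R$ be smooth and convex, and let $\Sigma(\theta)=\kappa\int_0^1\nabla^2R(\beta\theta)\,d\beta$. Suppose that, for some $\varsigma\in[\frac12,1]$,*

$$D_R(\beta v,0)\le\min\{\beta^2B^2/8,\ \varsigma\beta B\}\qquad\text{for }0\le\beta\le1.$$

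*Put $e(\theta,\delta)=\nabla R(\theta+\delta)-\nabla R(\theta)-\nabla^2R(\theta)\delta$. Then there is a function $\Phi$ with $\Phi(0)=0$, $\Phi\ge-\kappa\varsigma B\log(1+B)$, and*

$$\Phi(\theta+\delta)-\Phi(\theta)-\delta^\top\Sigma(\theta)(\theta-v)=\kappa\Big[D_R(\theta+\delta,\theta)-\int_0^1v^\top e(\beta\theta,\beta\delta)\frac{d\beta}\beta\Big].\tag{B.3}$$

**Proof.** Define

$$\psi(\theta)=\int_0^1D_R(\beta\theta,0)\frac{d\beta}{\beta^2},\qquad\Phi(\theta)=\kappa\big[D_R(\theta,0)-v^\top\nabla\psi(\theta)\big].$$

Then $\psi$ is convex, $\kappa\nabla^2\psi=\Sigma$, and

$$\nabla\psi(\theta)=\int_0^1\big(\nabla R(\beta\theta)-\nabla R(0)\big)\frac{d\beta}\beta,\qquad\Sigma(\theta)\theta=\kappa\big(\nabla R(\theta)-\nabla R(0)\big).$$

Substituting these formulas gives $\Phi(0)=0$ and (B.3).

Differentiating $\psi(x\theta)=x\int_0^xD_R(\beta\theta,0)\beta^{-2}d\beta$ at $x=1$ gives $\theta^\top\nabla\psi(\theta)-\psi(\theta)=D_R(\theta,0)$. Therefore

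$$\Phi(\theta)=\kappa\big[D_\psi(v,\theta)-\psi(v)\big]\ge-\kappa\psi(v).$$

Finally, $\psi(v)\le\int_0^1\min\{B^2/8,\varsigma B/\beta\}\,d\beta$. This integral equals $B^2/8$ if $B\le8\varsigma$, and $\varsigma B\log\frac{eB}{8\varsigma}$ otherwise. Since $8\varsigma\ge4$, both values are at most $\varsigma B\log(1+B)$. ∎

**Proof of Theorem 3.** Apply Lemma 3 with $R=A$, $\kappa=n/2$ and $\varsigma=1-1/n$. The first bound on $D_A(\beta v,0)$ is Hoeffding's lemma. The second holds because the largest score exceeds the average score by at most $(1-1/n)B$.

Let $p_\theta$ be the model distribution, let $\rho=p_{\theta+\delta}/p_\theta$, and let $\xi=v^\top f-\mathbb E_{p_\theta}v^\top f$. Then $|\xi|\le B$ and $\mathbb E_{p_\theta}\xi=0$, and $\log\rho-\delta^\top f$ is constant. Hence

$$v^\top e(\theta,\delta)=\mathbb E_{p_\theta}\big[(\rho-1-\log\rho)\,\xi\big].$$

The factor $\rho-1-\log\rho$ is nonnegative and has mean $D_A(\theta+\delta,\theta)$. So

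$$|v^\top e(\theta,\delta)|\le B\,D_A(\theta+\delta,\theta).$$

Moreover, $\beta\Sigma(\beta\theta)=\kappa\int_0^\beta\nabla^2A(\beta'\theta)\,d\beta'\preceq\Sigma(\theta)$. Theorem 2 therefore gives

$$D_A(\beta\theta+\beta\delta,\beta\theta)\le\tfrac\beta2\,\delta^\top\Sigma(\theta)\delta.$$

The right side of (B.3) is thus at most $\frac12\kappa(1+B)\,\delta^\top\Sigma(\theta)\delta$. So APFB has a potential with $a=\frac{n-1}2B\log(1+B)$ and $b=\frac n2(1+B)$.

The matrix $\Sigma^{\rm pair}$ is a sum of $\binom n2$ two-label annealed bounds. Adding their potentials gives $a=\frac{n(n-1)}4B\log(1+B)$ and $b=1+B$. Lemma 2 finishes both cases. ∎

## C Proof for Theorem 4: exponentially many labels

All quantities depend on the parameters only through $P$. We may therefore take $P=I$ and $R=G^*$. Write $|h|_x^2=h^\top\nabla^2G(x)h$ and $\|\delta\|_\theta^2=\delta^\top\nabla^2R(\theta)\delta$.

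We use the following standard facts [19, §§4.1–4.2; 20, §2.4]. The map $\nabla R$ is defined everywhere and is the inverse of $\nabla G$. The two norms are dual when $x=\nabla R(\theta)$. For $x,x'\in\operatorname{int}K$ and $z\in K$:

- **(F1)** If $|h|_x\le1$, then $x+h\in K$.
- **(F2)** $(\nabla G(x')-\nabla G(x))^\top(x'-x)\ge\rho^2/(1+\rho)$, where $\rho=|x'-x|_x$.
- **(F3)** $\nabla G(x)^\top(z-x)\le\nu$.
- **(F4)** If $r=\|\delta\|_\theta<1$, then $(1-r)^2\nabla^2R(\theta)\preceq\nabla^2R(\theta+\delta)\preceq(1-r)^{-2}\nabla^2R(\theta)$.

Fix $\theta$ and $\delta\neq0$. Put $V=\int_0^1\|\delta\|^2_{\beta\theta}\,d\beta$, so that $\delta^\top\Sigma(\theta)\delta=\kappa V$. Let $g(z)=\max_{z'\in K}\theta^\top(z'-z)$.

**Lemma 4.** *For all $z,z'\in K$, we have $\big(\delta^\top(z-z')\big)^2\le cV\big(c+g(z)+g(z')\big)$.*

**Proof.** Let $x=\nabla R(\beta\theta)$ and $x'=(x+z)/2$. By (F2), and by (F3) at $x'$,

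$$\tfrac12|z-x|_x-1\le\big(\nabla G(x')-\beta\theta\big)^\top(x'-x)\le\nu+\tfrac12\beta g(z).$$

So $|z-x|_x\le c/2+\beta g(z)$, and the same holds for $z'$. With $\Gamma=g(z)+g(z')$, we get $|\delta^\top(z-z')|\le(c+\beta\Gamma)\|\delta\|_{\beta\theta}$. Divide by $c+\beta\Gamma$, square, and integrate, using $\int_0^1(c+\beta\Gamma)^{-2}d\beta=1/(c(c+\Gamma))$. ∎

**Proof of Theorem 4.**

*Step 1: $\Sigma$ is a bound.* Let $Z,Z'$ be the points $\phi(y)$ of two independent labels drawn from $p_\theta$. With $g_y=g(\phi(y))$, we have $p_\theta(y)\propto e^{-g_y}$ and $\sum_ye^{-g_y}\ge1$. Cauchy–Schwarz gives $\mathbb Ee^{g(Z)/2}\le\sqrt n$.

Put $W=c+g(Z)+g(Z')$ and $\Lambda=c+2\log n$. Then $\mathbb Ee^{W/2}\le e^{\Lambda/2}$, so Jensen's inequality gives $\mathbb Ee^{W/\Lambda}\le e$. Hence $\mathbb EW^k\le2\,k!\,\Lambda^k$ for $k\ge1$. By Jensen's inequality, symmetry and Lemma 4,

$$e^{D_A(\theta+\delta,\theta)}\le\mathbb E\cosh\big(\delta^\top(Z-Z')\big)\le1+\sum_{k\ge1}\frac{2\,k!\,(c\Lambda V)^k}{(2k)!}\le e^{c\Lambda V}=e^{\kappa V/2}.$$

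*Step 2: $D_R(\theta+\delta,\theta)\le2c^2V$.* Let $x=\nabla R(\theta)$, $x'=\nabla R(\theta+\delta)$ and $J=\delta^\top(x'-x)$. By convexity, $D_R(\theta+\delta,\theta)\le J$. By (F3), $g(x)\le\nu$ and

$$g(x')=g(x)+(\theta+\delta)^\top(x-x')+J\le2\nu+J.$$

Lemma 4 gives $J^2\le cV(c+3\nu+J)$. If $J\ge1$, it follows that $J\le2c^2V$.

Suppose $J<1$, and put $r=\|\delta\|_\theta$ and $\rho=|x'-x|_x$. By (F2), $\rho<2$, and so $\rho^2\le3J$. Since $J\le r\rho$, we get $J\le3r^2$. The points $x\pm\nabla^2R(\theta)\delta/r$ lie in $K$ by (F1). Applying Lemma 4 to them gives $4r^2\le cV(c+2\nu)$. Again $J\le2c^2V$.

*Step 3: $|v^\top e(\theta,\delta)|\le5B\|\delta\|_\theta^2$.* The range of $v^\top z$ on $K$ is at most $B$, so (F1) gives $\|v\|_\theta\le B/2$ for every $\theta$. If $r=\|\delta\|_\theta\le1/2$, integrating (F4) along the segment gives

$$|v^\top e|\le\|v\|_\theta\,\frac{r^2}{1-r}\le Br^2.$$

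If $r>1/2$, then $|v^\top e|\le B+Br/2\le5Br^2$.

*Step 4: the potential.* Since $\|v\|_\theta\le B/2$ and $\nabla R\in K$, Lemma 3 applies with $\varsigma=1$. By Steps 2 and 3, the right side of (B.3) is at most $\kappa(2c^2+5B)V$. So $\Sigma$ has a potential with $a=\kappa B\log(1+B)$ and $b=4c^2+10B$. Apply Lemma 2. ∎

## D Proof for Theorem 5: lower bound for all quadratic majorizers

Put $c=\log(n-1)$, $\alpha=\varepsilon/B$ and $a=\alpha/(\gamma\sigma(c))$. Then $\alpha\le1/8$ and $aB\le\gamma$.

Give every unobserved label the feature $0$. Give the observed label the feature $1$ in a fraction $1-\gamma$ of the data, and the feature $a$ in the rest. With $\ell(u)=\log(1+e^{-u})$,

$$L(\theta)=(1-\gamma)\ell(\theta-c)+\gamma\,\ell(a\theta-c)+\tfrac\lambda2\theta^2.$$

Let $v=B$. Since $L(\theta)>L(0)$ for $\theta<0$, all iterates are nonnegative.

*Step size.* A quadratic that touches $L$ from above at $\theta$ has curvature at least $2D_L(\theta',\theta)/(\theta'-\theta)^2$ for every $\theta'\ne\theta$. As in [9], take the reflected point $\theta'=2c-\theta$, or let $\theta'\to c$ if $\theta=c$. Since $D_\ell(-u,u)=2u^2w(u)$, the curvature is at least $(1-\gamma)w(\theta-c)$.

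For $\theta\ge0$ we also have $-L'(\theta)\le(1-\gamma)\sigma(c-\theta)+\alpha$. By (2.2), the sequence $x_t=\theta^t+c+2$ satisfies

$$x_{t+1}\le x_t\Big(1+2\sigma(c-\theta^t)+\frac{2\alpha}{1-\gamma}\Big).$$

If $x_t<\Lambda$, then $x_{t+1}\le4\Lambda$. If $x_t\ge\Lambda$, then $\sigma(c-\theta^t)\le\gamma\alpha$, and the factor is at most $1+2\alpha(1+3\gamma)$. Since $x_0\le\Lambda$, induction gives

$$x_t\le4\Lambda\,e^{2\alpha(1+3\gamma)t}.$$

So $\theta^t\le\gamma B$ throughout the first range of $t$ in the theorem.

A constant curvature is at least $L''(c)\ge(1-\gamma)/4$. The step is then at most $5$ when $x_t<\Lambda$, and at most $10\alpha$ otherwise. So $x_t\le\Lambda+5+10\alpha t$, and $\theta^t\le\gamma B$ throughout the second range.

*Gap.* Let $L_0$ be the objective with $\lambda=0$. Then

$$-L_0'(B)\ge\gamma a\,\sigma(c-aB)\ge\alpha e^{-\gamma}\ge(1-\gamma)\alpha.$$

For $\theta\le\gamma B$, convexity gives $L_0(\theta)-L_0(B)\ge(1-\gamma)^2\varepsilon$. With $\lambda=-L_0'(B)/B$, the minimizer of $L$ is $B$, and

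$$L(\theta)-L(B)\ge\tfrac\lambda2(B-\theta)^2\ge(1-\gamma)^3\varepsilon/2.\qquad∎$$

## E Proof for Theorem 6: lower bound for the sequential bound

We assign positive weights to the observations. The total curvature below is positive definite, so finitely many iterates depend continuously on the weights. The weights can therefore be made rational and realized by repetition. Normalizing them does not change the iterates, because $\lambda=0$.

**Construction.** Let $K\to\infty$ through multiples of $4$, and put

$$\omega=\lceil\log^2K\rceil,\quad S=K\omega^2,\quad N=K^2\omega^4,\quad H=N\omega,\quad\alpha=\frac\omega N,\quad\gamma=\frac{4S\alpha}{\log3},\quad\zeta_k=e^{-(k-1/2)\omega}.$$

Then $1/H\le\alpha\le1/S$. The quantities $K\omega/S$, $K\gamma$, $N/H$ and $Se^{-\omega/2}$ all tend to $0$.

The parameters are $z$, the *timers* $q_1,\dots,q_K$, and some private parameters introduced below. Let $e_1,e_2,\dots$ cycle through $(0,1),(1,0),(0,-1),(-1,0)$, and define two linear forms by

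$$(a,b)=h\sum_kq_ke_k.$$

The constant $h\in(0,1)$ is fixed in Lemma 6. We specify each observation by its four scores, which are linear in the parameters.

A *silent* observation has observed label $4$. Its fourth score is a private parameter that occurs nowhere else. The silent observations are:

| First three scores | Weight |
|---|---|
| $(-z/2,\ z/2,\ b)$ | $1$ |
| $(0,\ 0,\ a-z)$ | $1$ |
| $(0,\ 0,\ q_k/\zeta_k)$, for each $k$ | $2S\zeta_k$ |

A *driver* for a linear form $x$ consists of two equally weighted observations with scores $(0,0,0,x\log3)$ and labels $1$ and $4$. Their average loss is $F(x)=\log(3+3^x)-\frac x2\log3$, and

$$-F'(x)=\tfrac{\log3}4\,r(x),\qquad r(x)=2\tanh\big(\tfrac{(1-x)\log3}2\big).$$

Thus $r(0)=1$, the function $F$ is minimized at $1$, and $F(0)-F(1)=\log(2/\sqrt3)>0.14$. Add a driver of total weight $1$ for $z/H$, and a driver of total weight $\gamma$ for each $q_k$. The total weight of the data is $W=3+o(1)$.

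Let $v$ have $z=H$, all timers equal to $0$, and all private parameters equal to $H$. Then $B(v)=2H$ and $WL(v)=F(1)+o(1)$. At every point, $WL\ge F(z/H)\ge F(1)$. So $L(v)=\inf L+o(1)$.

It suffices to show that $z$ stays below a constant for $KN=H^{3/2-o(1)}$ iterations. During that time, $L(\theta^t)-L(v)\ge(0.14-o(1))/3\ge0.04$.

**The update.** The loss of a silent observation depends only on its $u_4$. Its private parameter makes the linearized increment of $u_4$ a free variable of the surrogate. After minimizing over that variable, only the curvature terms $j=2,3$ of Theorem 1 remain.

Put $\rho(z)=\log(2\cosh(z/2))$, $w_1=w(b-\rho(z))$ and $w_2=w(a-z-\log2)$. Let $\Delta$ denote the increment in one iteration. The first two silent observations contribute

$$\tfrac12w(z)(\Delta z)^2+\tfrac12w_1(\Delta b-\rho'\Delta z)^2+\tfrac12w_2(\Delta a-\Delta z)^2.\tag{E.1}$$

The driver for $z/H$ adds a slope $O(1/H)$ and a curvature $\iota\in[0,H^{-2}]$. Stationarity in $\Delta z$ gives

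$$\Delta z=X\Delta a+Y\Delta b+\frac{O(1/H)}D,\qquad X=\frac{w_2}D,\qquad Y=\frac{\rho'w_1}D,\tag{E.2}$$

where $D=w(z)+\rho'^2w_1+w_2+\iota$.

The coefficients are bounded by absolute constants. Indeed $0\le X\le1$, while $|Y|\le1/(8w(1))$ for $|z|\le1$ and $|Y|\le1/\rho'(1)$ otherwise. Substituting (E.2), the derivatives of (E.1) in $\Delta a$ and $\Delta b$ are therefore $O(|\Delta a|+|\Delta b|+1/H)$. Stationarity in $\Delta q_k$ now reads

$$\Big(\frac S{M_k}+O(\gamma)\Big)\Delta q_k=S\alpha\,r(q_k)+O\big(|\Delta a|+|\Delta b|+1/H\big),\qquad M_k=\frac{\zeta_k}{2w(q_k/\zeta_k-\log2)},\tag{E.3}$$

where the term $O(\gamma)$ is nonnegative. By (2.2), for $q_k\ge0$,

$$\max\{q_k-\zeta_k,\,2\zeta_k\}\le M_k\le q_k+3\zeta_k.$$

Call the times $(k-1)N\le t\le kN$ *stage $k$*.

**Lemma 5.** *During stage $k$, the timer $q_k$ moves from $o(1)$ to $1+o(1)$, in steps of size $O(\alpha)$ and with total decrease $o(1)$. The other timers have combined total variation $o(1)$, and*

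$$\sum_{j<k}|q_j-1|+\sum_{j>k}|q_j|=o(1).$$

*These estimates are uniform in $k\le K$.*

**Proof.** We maintain, by induction on time, the conditions

$$0\le q_k\le2\ \text{ for all }k,\qquad\sum_kM_k|r(q_k)|\le4.\tag{E.4}$$

They hold initially. While they hold, $M_k\le3$, and (E.3) gives

$$\sum_k|\Delta q_k|\le4\alpha+O(K/S)\Big(\sum_k|\Delta q_k|+\alpha\Big).$$

Since $K/S\to0$, we get $\sum_k|\Delta q_k|=O(\alpha)$. Substituting back into (E.3),

$$\Delta q_k=\alpha M_k\big(r(q_k)+O(1/S)\big),\tag{E.5}$$

with an absolute implied constant. On $[0,2]$, the ratio $r(q)/(1-q)$ lies between two positive constants. So (E.5) has three consequences.

1. The timer stays in $[0,1+O(1/S)]$. It increases until it is within $O(1/S)$ of $1$, and then remains within $O(1/S)$ of $1$. Any single decrease is $O(\alpha/S)$.

2. The quantity $q_k+3\zeta_k$ grows by a factor of at most $1+\alpha(1+O(1/S))$ per step. Since $\alpha N=\omega$ and $K\omega/S\to0$, we have $q_k=O(e^{-\omega/2})$ for $t\le(k-1)N$.

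3. The timer reaches $2\zeta_k$ in $O(1/\alpha)$ steps. From then until $q_k\ge1/S$, the quantity $q_k-\zeta_k$ grows by a factor of at least $1+\alpha(1-O(1/S))$ per step. This takes at most $(k-\frac12)N+O(1/\alpha)$ steps. Another $O(\alpha^{-1}\log S)=o(N)$ steps bring the timer within $O(1/S)$ of $1$. Hence $|q_k-1|=O(1/S)$ for $t\ge kN$.

In stage $k$, every $j\ne k$ therefore has $M_j|r(q_j)|=O(1/S)$ and $|\Delta q_j|=O(\alpha/S)$. The sum in (E.4) is at most $3+O(K/S)$, which closes the induction. The combined variation of these timers is $O(NK\alpha/S)=O(K\omega/S)=o(1)$. The remaining claims follow from items 1–3. ∎

Thus, in each *cycle* of four stages, $(a,b)$ travels once around the square

$$(0,0)\to(0,h)\to(h,h)\to(h,0)\to(0,0),$$

up to errors $o(1)$. Let $\Pi(z_0)$ be the result of solving $dz=X\,da+Y\,db$, with $\iota=0$, around this square from $z=z_0$. The map $\Pi$ is a composition of one-dimensional flows, so it is increasing.

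**Lemma 6.** *For a sufficiently small constant $h>0$, we have $\Pi(0)<0$.*

**Proof.** Let $X_0$ and $Y_0'$ be the values of $X$ and $\partial_zY$ at $z=a=b=0$. Both are positive, since $\rho'(0)=0$ and $\rho''(0)=1/4$.

On the first side $z$ stays at $0$, because $Y=0$ when $z=0$. On the second side $z$ rises to $X_0h+O(h^2)$. On the third it falls by $X_0Y_0'h^2+O(h^3)$.

The coefficient $X$ depends on $b$ only through $\rho'^2w_1=O(z^2)$. So the flow along the fourth side inverts the flow along the second up to $O(h^3)$, and it has derivative $1+O(h)$. Hence $\Pi(0)=-X_0Y_0'h^2+O(h^3)$. ∎

**Proof of Theorem 6.** Fix $h$ as in Lemma 6. We show by induction that $z\le0$ at the start of every cycle. This holds at $t=0$.

Suppose a cycle starts at $z_0\le0$, and let $Z$ be the largest value of $|z-z_0|$ during the cycle. By (E.2), Lemma 5 and $1/D\le2|z|+4$,

$$Z\le O(1)+O(N/H)\,(|z_0|+Z+2).$$

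For large $K$ this gives $Z\le C_0+|z_0|/2$, with $C_0$ independent of $K$. Therefore $z\le C_0+z_0/2$ throughout the cycle.

If $z_0\le-2C_0$, the cycle ends with $z\le0$.

Otherwise $|z|\le4C_0$ throughout the cycle. On each side of the square, (E.2) is then an Euler scheme for the equation defining $\Pi$, with bounded Lipschitz coefficients and steps $O(\alpha)$. By Lemma 5, and since $N/H\to0$ and $\iota\to0$, its perturbations sum to $o(1)$. The discrete Grönwall inequality shows that the cycle ends at

$$\Pi(z_0)+o(1)\le\Pi(0)+o(1)<0,$$

uniformly in $z_0$ and in the cycle.

This completes the induction. So $z\le C_0$ for all $t\le KN$, as required. ∎
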